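# One Bit of Knowledge Exceeds SZK Relative to an Oracle, but Not in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge complexity counts the bits that a verifier learns from an interactive proof. Level zero of the statistical hierarchy is SZK, and it has been open since the 1990s whether the next level, SKC(1), is any larger. The classical analysis of a simulator computes the *mean* change in its log-probability across the verifier's moves. When knowledge leaks, the relevant object is the *distribution* of this change.

We prove a lower bound and an upper bound on what SZK can learn about this distribution. First, we construct an oracle relative to which SKC(1) ≠ SZK. The protocol has exponentially small soundness error, and its zero-knowledge error can be any prescribed inverse polynomial, so no relativizing transformation makes zero-knowledge error negligible in general. Second, without oracles or assumptions, every problem with a constant-round proof of logarithmic statistical knowledge complexity is in SZK. The reduction estimates the joint distribution of the log-probabilities of all prefixes of a transcript and reads the change off that distribution.

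## 1 Introduction

Zero knowledge was introduced as the lowest point on a scale [GMR89], and Goldreich and Petrank [GP99] made the rest of the scale precise. Suppose a proof can be simulated after asking an all-powerful helper a single yes-or-no question. Can the same statement be proved with no leak at all? The question also arises for simulators that are merely inaccurate. Repetition reduces completeness and soundness errors, but it increases the simulation error.

The usual way to place a problem in SZK is to measure the simulator's entropy before and after each verifier message [For87, AH91, GV99]. On a true statement, the increments add up to the number of verifier coins. On a false statement, the simulator produces accepting transcripts only by making the verifier too predictable, and the sum falls short. One leaked bit defeats this test. On a true statement, half of the simulated transcripts might have shortfall $0$ and half shortfall $2n$, while on a false statement all have shortfall $n$. The means agree, although the distributions differ.

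Vinayak, Kong and Kakade [VKK19] meet the same difficulty in a population observed before and after an event. They recover the distribution of change by first estimating the joint distribution of the paired parameters, and they show the limits of estimation using two populations with matching moments. We apply both ideas to the population of a simulator's transcripts, with entropies as the available measurements.

**Our Contributions:** We address the question: *does a small amount of knowledge allow more statements to be proved?*

- Relative to an oracle, one bit does. To our knowledge, no separation from SZK was known even for $O(\log n)$ bits.
- With a constant number of rounds, $O(\log n)$ bits do not. The best previous upper bound we know for such proofs is $\mathsf{AM}\cap\mathsf{coAM}$ [PT02].

### 1.1 Problem Setup and Summary of Results

Throughout, $n$ is the input length, and $\log$ and the Shannon entropy $H$ are in base 2. Verifiers and simulators are uniform probabilistic polynomial-time (PPT) machines. As in [GOP98], interactive proofs have negligible completeness and soundness errors. The class $\mathsf{SKC}(k)$ consists of the promise problems with proofs of statistical knowledge complexity $k$ (Definition 2.1), so $\mathsf{SKC}(0)=\mathsf{SZK}$.

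**Theorem 1.1** (Informal).

- *With $\omega(\log^3 n)$ rounds:* relative to an oracle, a language outside SZK has a proof that leaks one bit.
- *With $O(1)$ rounds:* a problem is in SZK if it has a proof that leaks $O(\log n)$ bits, or a proof that can be simulated within statistical distance $1-1/\mathrm{poly}(n)$.

Removing the oracle from the first statement would prove $\mathsf P\ne\mathsf{NP}$, since $\mathsf{SKC}(1)\subseteq\mathsf{AM}$.

### 1.2 Related Works

**Knowledge complexity:** Goldreich, Ostrovsky and Petrank [GOP98] proved $\mathsf{SKC}(O(\log n))\subseteq\mathsf{BPP}^{\mathsf{NP}}$. Petrank and Tardos [PT02] improved this to $\mathsf{AM}\cap\mathsf{coAM}$. Sahai and Vadhan [SV03] showed that logarithmic knowledge collapses to SZK in the *hint* model, where the help depends only on the input. Their argument enumerates the hints, so it does not cover the standard model, where the question may depend on the simulator's coins. Our Lemma B.2 is a variant of the simulator analyses in [AH91, GOP98, PT02].

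**Inaccurate simulators and polarization:** Goldreich and Vadhan [GV99] tolerate a simulation error that is a small inverse polynomial in the length of the conversation. Berman et al. [BDRV19] reduce the Jensen–Shannon divergence and the triangular discrimination to entropies. Hu and Liu [HL26] do so for statistical distance with gap $1/O(\log n)$, and Liu [Liu26] for trace distance with inverse-polynomial gap. These reductions compare two distributions or states. Ours needs the joint behavior of several nested marginals on one sample.

**Populations of parameters:** The two-step estimator and the moment-matched populations follow [VKK19]. Priors that differ in their mass at zero are familiar from support size estimation [WY19]. In [VKK19] the observations have a law that is polynomial in the hidden parameter. The entropy of an arbitrary sampler is not, and most of our lower bound is devoted to this point.

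**Protocols:** Our prover justifies its messages with a preimage at the end, as in the study of inaccessible entropy [HRVW09]. We handle dishonest verifiers by coin tossing, following [BMO90].

## 2 Main Results

**Definition 2.1** (Statistical knowledge complexity, oracle sense [GP99, GOP98]). A proof $(P,V)$ has statistical knowledge complexity $k(n)$ if every PPT verifier $V^*$ has a PPT simulator and a Boolean function, the *helper*, such that on yes-instances:

- the simulator makes at most $k(n)$ queries to the helper;
- it outputs $\bot$ with probability at most $1/2$;
- conditioned on not being $\bot$, its output is within negligible statistical distance of the view of $V^*$.

The honest-verifier version requires this only for $V^*=V$.

**Definition 2.2** (Overlap). Let $S$ be the output distribution of a PPT simulator with no helper, and let $\mathrm{View}$ be the honest verifier's view. Their overlap is
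$$\sum_{\tau\text{ accepting}}\min\{S(\tau),\mathrm{View}(\tau)\}.$$

**Definition 2.3** (Distribution of change). Let a circuit sample blocks $(w_1,\dots,w_R)$ with law $S$. Write $\tau_i=(w_1,\dots,w_i)$ and $U_i=-\log S(\tau_i)$, with $U_0=0$. The distribution of change over a set $\mathcal V$ of positions is the law of
$$\Delta(U)=\sum_{i\in\mathcal V}(U_i-U_{i-1}).$$

We use two published results.

**Fact 1** [SV03]. A problem with an honest-verifier statistical zero-knowledge proof has PPT samplers $X_0,X_1$ whose statistical distance is at most $1/10$ on yes-instances and at least $9/10$ on no-instances. The proof uses the verifier and simulator as black boxes, so it holds relative to every oracle.

**Fact 2** [GV99, GSV98]. Given circuits sampling $X$ and $Y$, distinguishing $H(X)\ge H(Y)+1$ from $H(Y)\ge H(X)+1$ is in SZK.

### 2.1 Lower Bound

**Theorem 2.1.** Let $s(n)\in\mathbb N$ and $\delta(n)$ be polynomial-time computable, with $\omega(\log n)\le s\le n$ and $1/\mathrm{poly}(n)\le\delta\le1/4$. There is an oracle relative to which some unary language $L$ satisfies the following.

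1. $L$ has a proof with $O(s^3/\delta)$ rounds, perfect completeness, soundness error at most $2^{-s}$, and statistical knowledge complexity $1$.
2. In the same proof, the view of every PPT verifier can be simulated without a helper, within distance $\delta+\mathrm{negl}(n)$.
3. $L$ has no statistical zero-knowledge proof, even for the honest verifier.

In particular, $\mathsf{SKC}(1)\ne\mathsf{SZK}$ relative to this oracle.

### 2.2 Estimator for the Distribution of Change

An *entropy formula* is an expression $\kappa_0+\sum_j\kappa_jH(Z_j)$, where the $\kappa_j$ are integers written in unary and the $Z_j$ are given by sampling circuits. We use such formulas to compute the law of a slightly noisy copy of $U$. Let $E_0,\dots,E_R$ be standard exponentials and let $\xi$ be uniform on $[0,1]$, all independent of each other and of $U$. Put
$$W_i=\big\lceil U_i+\log(E_i/E_0)+\xi\big\rceil,\qquad i=1,\dots,R. \tag{1}$$

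**Proposition 2.2** (Joint distribution). Fix $R$. Given the sampling circuit $C$, a point $z\in\mathbb Z^R$ and $\epsilon>0$, an entropy formula whose value is within $\epsilon$ of $\Pr[W=z]$ can be computed in time $\mathrm{poly}(|C|,\|z\|_\infty,1/\epsilon)$.

**Theorem 2.3.** Suppose a promise problem has a constant-round proof and a simulator whose overlap is at least $1/\mathrm{poly}(n)$ on yes-instances. Then the problem is in SZK.

**Corollary 2.4.** The problems with constant-round proofs of honest-verifier statistical knowledge complexity $O(\log n)$ are exactly those in SZK. The same holds for constant-round proofs with honest-verifier simulation error at most $1-1/\mathrm{poly}(n)$.

**Remark 2.1.** Take $s=n$ and $\delta=n^{-c}$ in Theorem 2.1. It shows that the error tolerated by [GV99] cannot be replaced, through a relativizing argument, by an inverse polynomial that is independent of the protocol.

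**Remark 2.2.** We do not decide what happens between $\omega(1)$ and $O(\log^3n)$ rounds, nor whether $\mathsf{SKC}(k)$ and $\mathsf{SKC}(k+1)$ can be separated for $k\ge1$.

## 3 Proof Sketches for Main Results

**Proof sketch for the lower bound:** The oracle is a table of paths in a population of $2^n$ random game trees. Tree $x$ has a parameter $p_x$, the probability that a given challenge at a given node is unanswerable. On yes-instances most trees have $p_x=0$. On no-instances every tree has $p_x\gtrsim\delta/s^2$. The two populations have the same first $s$ moments.

The prover names a tree and answers a long sequence of challenges in it. The simulator reads a random row of the table and asks the helper whether $p_x=0$.

An efficient sampler almost never reads two rows from one tree. We deduce that a tree affects the sampler's entropy only through its probability generating functional. If answerable challenges receive extra children to keep the expected size fixed, the recursion for this functional preserves a cone in $\mathbb C$ for all complex $|p|\le1/64$. The radius does not depend on the depth. The functional is therefore within $2^{-s}$ of a polynomial of degree $s$ in $p$, and such polynomials cannot separate the populations.

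**Proof sketch for the upper bound:** We hash the prefixes of a transcript into one another, from longest to shortest, starting at a random level. Deeper starting levels are much less likely, so accidental collisions contribute little. The probability of the output is then essentially a weighted sum of $S(\tau_0),\dots,S(\tau_R)$, with weights of our choice. Entropies give the expected logarithm of this sum, and finite differences in the weights give the law of $W$. Summing that law over a half-space gives the tail of the distribution of change, which separates yes-instances from no-instances.

## References

[AH91] W. Aiello, J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*, 1991.

[BDRV19] I. Berman, A. Degwekar, R. Rothblum, P. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.

[BMO90] M. Bellare, S. Micali, R. Ostrovsky. The (true) complexity of statistical zero knowledge. *STOC*, 1990.

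[For87] L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.

[GMR89] S. Goldwasser, S. Micali, C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM J. Comput.*, 1989 (*STOC*, 1985).

[GOP98] O. Goldreich, R. Ostrovsky, E. Petrank. Computational complexity and knowledge complexity. *SIAM J. Comput.*, 1998.

[GP99] O. Goldreich, E. Petrank. Quantifying knowledge complexity. *Comput. Complexity*, 1999.

[GSV98] O. Goldreich, A. Sahai, S. Vadhan. Honest-verifier statistical zero-knowledge equals general statistical zero-knowledge. *STOC*, 1998.

[GV99] O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.

[HL26] Z. Hu, Y. Liu. On quantum interactive proofs with a laconic prover. arXiv:2609.39495.

[HRVW09] I. Haitner, O. Reingold, S. Vadhan, H. Wee. Inaccessible entropy. *STOC*, 2009.

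[Liu26] Y. Liu. Quantum polarization in the full natural regime. arXiv:2612.46995.

[PT02] E. Petrank, G. Tardos. On the knowledge complexity of NP. *Combinatorica*, 2002.

[SV03] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.

[VKK19] R. K. Vinayak, W. Kong, S. M. Kakade. Optimal estimation of change in a population of parameters. arXiv:1911.12568.

[WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Proof of the Lower Bound

We take $n$ large and set
$$p_*=\frac{\delta}{896s^2},\qquad r=\lceil 2s/p_*\rceil,\qquad K=2^n.$$
Let $Q$ be the least power of two that is at least $32nr/p_*$. Both $r$ and $Q$ are polynomial in $n$.

### A.1 The populations and the oracle

**Lemma A.1.** There are distributions $\nu_{\rm yes},\nu_{\rm no}$ on $[0,1/128]$ with the same first $s$ moments such that $\nu_{\rm yes}(\{0\})\ge1-\delta$ and $\nu_{\rm no}([p_*,1/128])=1$.

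*Proof.* Put $t_0=\delta/7$ and $t_j=j^2$ for $1\le j\le s$. Lagrange interpolation gives weights $\ell_j$ with $g(0)=\sum_j\ell_jg(t_j)$ for every polynomial $g$ of degree at most $s$. Here $\ell_0>0$, and for $j\ge1$,
$$|\ell_j|=\frac{t_0}{j^2-t_0}\cdot\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le\frac{4t_0}{j^2}.$$
So the negative weights have total magnitude $\beta\le\delta$.

Let the first measure put mass $1$ at $0$ and mass $|\ell_j|$ at each $t_j$ with $\ell_j<0$. Let the second put mass $\ell_j$ at each $t_j$ with $\ell_j>0$. Their moments of orders $0,\dots,s$ agree. Divide both measures by $1+\beta$ and divide all points by $128s^2$. ∎

**The random tree $\mathcal T(p)$.** The root has $\mathrm{Poisson}(K)$ children, the nodes of depth $0$. A node of depth $i<r$ has $Q$ *slots*, indexed by $\mathbb Z_Q$. Each slot is closed with probability $p$. An open slot has $\mathrm{Poisson}(K/(1-p))$ children of depth $i+1$. Every node has a uniform label of $5nr$ bits. All these choices are independent.

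The *leaves* are the nodes of depth $r$. The *path* of a leaf is the sequence $(a_0,v_1,a_1,\dots,v_r,a_r)$ of labels and slots leading to it. For every $p$, the number $T$ of leaves has mean $\bar T=K(QK)^r$. A *sample* from a tree is the path of a uniform leaf, or a uniform sequence of this format if there is no leaf. For a function $g$ of paths, $\bar g$ denotes its average over all sequences of this format.

Permuting the slots at each node at random and redrawing the labels preserves the law of the tree. It also preserves $T$ and makes each leaf's path uniform. Hence:

> (∗) A sample from $\mathcal T(p)$ is uniform and independent of $T$. The same holds for the subtree of a depth-$0$ node and its number of leaves.

**The oracle.** Independently for each large $n$, make the following choices.

1. Toss a fair coin $\chi_n\in\{\rm yes,no\}$. Put $1^n$ in $L$ exactly when $\chi_n=\rm yes$.
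2. For each $x\in[K]$, independently draw $p_x\sim\nu_{\chi_n}$ and a tree $\mathcal T_x\sim\mathcal T(p_x)$. Call $x$ *good* if $p_x=0$.
3. Fill a table $f_n$ with $N=2^{4nr}$ rows, independent given the trees. A row is $(x,\tau)$, where $x$ is uniform and $\tau$ is a sample from $\mathcal T_x$.
4. Draw independent uniform permutations $\pi_b$ of $\{0,1\}^n$ for $b\in\mathbb Z_Q$.

The oracle gives the bits of the rows $f_n(\rho)$ and of the values $\pi_b(u)$.

### A.2 One tree

Let $\mathcal C=\{y\in\mathbb C:|\mathrm{Im}\,y|\le\mathrm{Re}\,y\}$, a convex cone, and let
$$F_p(y)=p+(1-p)e^{-y/(1-p)}.$$

**Lemma A.2** (Invariant cone). Let $p\in\mathbb C$ with $|p|\le1/64$, and let $y_1,\dots,y_Q\in\mathcal C$. Then $u=1-\prod_vF_p(y_v)$ lies in $\mathcal C$, and $|u|\le\sum_v|y_v|$.

*Proof.* For $y\in\mathcal C$ put $b=\min\{\mathrm{Re}\,y,1\}$ and $w=y/(1-p)$. Then $|\arg w|\le\pi/3$ and
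$$\partial_pF_p(y)=1-e^{-w}-we^{-w}=\int_0^wte^{-t}\,dt.$$
The modulus of this integral is at most $\int_0^{|w|}te^{-t/2}dt\le\min\{|w|^2/2,4\}\le4b^2$. Integrating along the segment from $0$ to $p$ gives
$$|F_p(y)-e^{-y}|\le\frac{b^2}{16},\qquad |F_p(y)|\le1-(1-e^{-1})b+\frac b{16}\le1-\frac b2. \tag{2}$$

Let $Y=\sum_vy_v$, $a=\mathrm{Re}\,Y$ and $B=\min\{a,1\}$. Telescoping and using $b_v\le B$,
$$\Big|\prod_vF_p(y_v)-e^{-Y}\Big|\le\sum_v\frac{b_v^2}{16}\prod_{v'<v}\Big(1-\frac{b_{v'}}2\Big)\le\frac B8\Big(1-\prod_v\Big(1-\frac{b_v}2\Big)\Big)\le\frac{B^2}8.$$
Since $|\mathrm{Im}\,Y|\le a$ and $\cos t+|\sin t|\le1+|t|$,
$$\mathrm{Re}(1-e^{-Y})-|\mathrm{Im}(1-e^{-Y})|\ge1-(1+a)e^{-a}\ge(1-2/e)B^2>\sqrt2\cdot\frac{B^2}8$$
whenever $B>0$. If $B=0$ then $u=0$. In both cases $u\in\mathcal C$.

Finally, $|1-F_p(y)|=|1-p|\,|1-e^{-w}|\le|y|$. All factors have modulus at most $1$ by (2), so $|u|\le\sum_v|y_v|$. ∎

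**Lemma A.3.** Let $\phi$ map paths to $[0,1]$, and let $\Phi(p)=\mathbb E_{\mathcal T(p)}\prod_{\text{leaves}}(1-\phi)$. Then
$$|\mathbb E_{\nu_{\rm yes}}\Phi-\mathbb E_{\nu_{\rm no}}\Phi|\le2^{1-s}\,\bar T\bar\phi.$$

*Proof.* For a node with partial path $h$, let $1-u(h)$ be the expected product over the leaves below it. At depth $r$ we have $u=\phi$. The Poisson generating function gives
$$u(h)=1-\prod_{v\in\mathbb Z_Q}F_p\big(K\,\mathbb E_a\,u(h,v,a)\big),\qquad\Phi(p)=\exp\big(-K\,\mathbb E_a\,u(a)\big),$$
where $a$ is a uniform label. These formulas extend $\Phi$ analytically to $p\ne1$.

For $|p|\le1/64$, induction with Lemma A.2 shows that $K\,\mathbb E_au(a)$ lies in $\mathcal C$ and has modulus at most $\bar T\bar\phi$. Thus $|1-\Phi(p)|\le\bar T\bar\phi$ on this disc. By Cauchy's estimates, the Taylor polynomial of degree $s$ approximates $\Phi$ on $[0,1/128]$ within $2^{-s}\bar T\bar\phi$. That polynomial has the same mean under both priors. ∎

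**Lemma A.4.** Draw $p$ from $\nu_{\rm yes}$ or $\nu_{\rm no}$, draw a tree $\mathcal T(p)$, and take independent samples $\tau^{(1)},\dots,\tau^{(J)}$ from it. For any functions $g_j$ from paths to $[0,1]$, the two expectations of $\prod_j(1-g_j(\tau^{(j)}))$ differ by at most $\varepsilon\sum_j\bar g_j$, where
$$\varepsilon=2^{1-s}+10K^{-1/3}.$$

*Proof.* Fix $p\le1/128$. Let $Z_i$ be the number of leaves below a depth-$i$ node, divided by its mean, so that $Z_r=1$. For $i<r$, $Z_i$ is an average over slots of variables with second moment $1/(1-p)+\mathbb EZ_{i+1}^2/K$. By induction $\mathbb EZ_i^2\le4$. Therefore $\mathrm{Var}(T/\bar T)=\mathbb EZ_0^2/K\le4/K$.

Let $A_j$ be the mean of $g_j(\tau^{(j)})$ given the tree. The conditional expectation of the product is then $\prod_j(1-A_j)$. Put
$$B_j=\bar T^{-1}\sum_{\text{leaves}}g_j=A_jT/\bar T.$$
By (∗),
$$\mathbb EB_j=\bar g_j,\qquad \mathbb E|A_j-B_j|=\bar g_j\,\mathbb E|1-T/\bar T|\le2K^{-1/2}\bar g_j.$$
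Moreover, $KB_j$ is a sum of $\mathrm{Poisson}(K)$ independent copies of the normalized contribution $Y$ of one depth-$0$ subtree. We have $0\le Y\le Z_0$, so (∗) gives $\mathbb EY^2\le\mathbb E[YZ_0]=\bar g_j\,\mathbb EZ_0^2$. Hence $\mathrm{Var}\,B_j\le4\bar g_j/K$.

Call $j$ *heavy* if $\bar g_j\ge K^{-1/3}$, and *light* otherwise. We replace the factors one at a time.

- For heavy $j$, replace $1-A_j$ by $1-\bar g_j$. The expected error is at most $2K^{-1/2}\bar g_j+2\sqrt{\bar g_j/K}\le4K^{-1/3}\bar g_j$.
- For light $j$, replace $1-A_j$ by $e^{-B_j}$. The expected error is at most $\mathbb E|A_j-B_j|+\mathbb EB_j^2/2\le5K^{-1/3}\bar g_j$.

All factors lie in $[0,1]$, so the errors add. The expected product is therefore within $5K^{-1/3}\sum_j\bar g_j$ of
$$\Phi(p)\prod_{j\text{ heavy}}(1-\bar g_j),\qquad\text{where }\ \phi=1-\exp\Big(-\bar T^{-1}\sum_{j\text{ light}}g_j\Big).$$
Neither $\phi$ nor the product over heavy $j$ depends on $p$, and $\bar T\bar\phi\le\sum_j\bar g_j$. Apply Lemma A.3. ∎

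### A.3 Entropies do not separate the populations

**Proposition A.5.** Let a randomized algorithm read at most $q$ rows of $f_n$ and output $m$ bits. Let $D$ be its output distribution for a fixed table. Then
$$\big|\mathbb E_{\rm yes}H(D)-\mathbb E_{\rm no}H(D)\big|\le(m+2n)(q\varepsilon+q^2/K)+O(2^{-n}).$$

*Proof.* For $\lambda>0$ and a nonnegative vector $D$, put
$$\Psi_\lambda(D)=\lambda^{-1}\sum_y\big(1-e^{-\lambda D(y)}\big).$$
This function is $1$-Lipschitz in the $\ell_1$ norm. For $0<t\le1$ we have $\int_t^\infty(1-e^{-z})z^{-2}dz=-\ln t+c_0+O(t)$, with $c_0$ an absolute constant. Substitute $z=\lambda D(y)$ and sum over $y$. The range $\lambda>2^{m+n}$ contributes at most $2^{-n}$, so
$$H(D)\ln2=\int_{2^{-n}}^{2^{m+n}}\Psi_\lambda(D)\frac{d\lambda}\lambda-n\ln2-c_0+O(2^{-n}).$$
It suffices to show that, for each $\lambda$, the two expectations of $\Psi_\lambda(D)$ differ by at most $q\varepsilon+q^2/K$.

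Change the prior of the $p_x$ from $\nu_{\rm yes}$ to $\nu_{\rm no}$ one $x$ at a time, and consider the step for $x$. Let $I$ be the set of rows with first coordinate $x$. In every hybrid, a newly read row has a uniform first coordinate, independent of the past. The algorithm therefore reads a row of $I$ with probability at most $q/K$, and two such rows with probability at most $q^2/(2K^2)$.

Condition on $I$ and on all rows outside $I$. These data have the same law in the two hybrids. Given them, the paths $\tau^{(\rho)}$ for $\rho\in I$ are distributed as in Lemma A.4. Split the executions according to whether they read zero, one or several rows of $I$:
$$D(y)=D_0(y)+\sum_{\rho\in I}w_{y,\rho}(\tau^{(\rho)})+D_2(y).$$
The number $D_0(y)$ and the nonnegative functions $w_{y,\rho}$ are determined by the conditioning. Deleting $D_2$ changes $\mathbb E\Psi_\lambda$ by at most $q^2/(2K^2)$ in each hybrid.

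For each $y$, apply Lemma A.4 with $g_\rho=1-e^{-\lambda w_{y,\rho}}\le\lambda w_{y,\rho}$. After deleting $D_2$, the conditional expectations of $\Psi_\lambda$ differ by at most
$$\lambda^{-1}\sum_ye^{-\lambda D_0(y)}\,\varepsilon\sum_{\rho\in I}\lambda\bar w_{y,\rho}\le\varepsilon\sum_{y,\rho}\bar w_{y,\rho}.$$
By (∗), the last sum is the conditional probability of reading exactly one row of $I$. Its expectation is at most $q/K$. Summing over the $K$ steps finishes the proof. ∎

**Proof of Theorem 2.1(3).** We show that part 3 holds for almost every oracle. Suppose not. There are countably many samplers, so by Fact 1 some fixed pair $X_0,X_1$ of clocked samplers has the stated distances at all lengths $n\ge n_0$ with positive probability. By Lévy's zero–one law, we can condition on the choices at finitely many lengths so that this probability is at least $0.99$.

Let
$$\mathrm{JS}=H\big(\tfrac12X_0+\tfrac12X_1\big)-\tfrac12H(X_0)-\tfrac12H(X_1)\in[0,1],$$
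where the first argument is the equal mixture. At statistical distance $d$, the standard bounds are $1-h_2(\frac{1-d}2)\le\mathrm{JS}\le d$, with $h_2$ the binary entropy. Thus, for all large $n$,
$$\mathbb E[\mathrm{JS}\mid\chi_n={\rm yes}]\le0.12,\qquad\mathbb E[\mathrm{JS}\mid\chi_n={\rm no}]\ge0.98\cdot0.7.$$
The rest of the oracle is independent of $(\chi_n,f_n)$. Fix it, apply Proposition A.5 to each of the three entropies, and average. Since $s=\omega(\log n)$, the two expectations differ by a negligible amount. This is a contradiction. ∎

### A.4 The protocol

Put $\eta=2^{-n/4}$. Almost surely, the following hold for all large $n$.

- **(a)** The children of a root, or of a slot, have distinct labels.
- **(b)** If $\chi_n=\rm no$, every node of depth less than $r$ has at least $Qp_*/2$ closed slots.
- **(c)** In a good tree $\mathcal T_x$ with $T_x$ leaves, the root and every slot have $(1\pm\eta)K$ children, and every leaf occurs in $(1\pm\eta)N/(KT_x)$ rows.
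- **(d)** If $\chi_n=\rm yes$, at least a $1-\delta-2\eta$ fraction of the rows have a good $x$.

To verify these, note that the expected total number of nodes is at most $2K\bar T\le2^{3nr}$. The expected number of sibling pairs is at most $2^{4nr}$, so (a) fails with probability at most $2^{-nr}$. A given node violates (b) with probability at most $e^{-Qp_*/8}\le e^{-4nr}$. Each count in (c) has mean at least $K$ (for row counts, given the bounds on children), so it deviates with probability at most $2e^{-\eta^2K/3}$. Property (d) follows from (c) and Hoeffding's inequality for the number of good $x$. Union bounds and Borel–Cantelli now give the claim. The verifier has the answers for the finitely many remaining lengths built in.

A *claw* is a pair $(b,u),(b',u')$ with $b\ne b'$ and $\pi_b(u)=\pi_{b'}(u')$. An algorithm with $q$ queries finds one with probability $O(q^2/2^n)$, averaged over the oracle. By Markov's inequality, Borel–Cantelli and countability, we also have almost surely:

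- **(e)** Every PPT oracle machine finds a claw with negligible probability.

Fix an oracle satisfying (a)–(e) and part 3. On input $1^n$, the protocol runs as follows.

1. The prover picks a uniform row with good $x$ and sends its $(x,a_0)$.
2. For $i=1,\dots,r$:
   - The verifier sends $\pi_b(u)$ for uniform $b$ and $u$. The prover sends a uniform $e\in\mathbb Z_Q$.
   - The verifier reveals $(b,u)$. The prover halts if the opening is invalid. Otherwise the challenge is $v_i=b+e$.
   - The prover picks a uniform row extending $(x,a_0,v_1,\dots,v_i)$ and sends its $a_i$.
3. The prover sends the index $\rho$ of a uniform row equal to $(x,a_0,v_1,\dots,v_r,a_r)$. The verifier accepts if $f_n(\rho)$ equals this sequence.

**Proof of Theorem 2.1(1) and (2).** There are $O(r)=O(s^3/\delta)$ rounds. By (c) and (d), the required rows always exist on yes-instances, so completeness is perfect.

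*Soundness.* The value $\pi_b(u)$ is independent of $b$, so each challenge is uniform whatever the prover does. An accepted sequence is the path of a leaf, provided $\mathcal T_x$ has a leaf. Almost surely all trees do for large $n$: a depth-$0$ subtree has a leaf with probability at least $1/\mathbb EZ_0^2\ge1/4$, so a tree has none with probability at most $e^{-K/4}$. We include this event in the choice of oracle. By (a), the messages before round $i$ determine the current node. By (b), the challenge hits an open slot with probability at most $1-p_*/2$. The acceptance probability is at most $(1-p_*/2)^r\le2^{-s}$.

*Uniform challenges.* Compare two laws of $(x,a_0,v_1,\dots,a_r,\rho)$. The first comes from a uniform row with good $x$. The second comes from the honest prover facing uniform challenges. The prover's messages have the same conditional laws in both. By (c), the numbers of rows below the slots of any one node agree within a factor $1+O(r\eta)$. So each challenge in the first law is conditionally within $O(r\eta)$ of uniform, and the two laws are within $O(r^2\eta)$.

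*Simulation.* Given $V^*$, the simulator draws and fixes the coins of $V^*$. It reads a uniform row $\rho$ and asks the helper whether its $x$ is good. If not, it outputs $\bot$. By (d) this has probability at most $\delta+2\eta\le1/2$. Otherwise it sends $(x,a_0)$ to $V^*$.

In round $i$, after $V^*$ commits, the simulator runs $V^*$ on all $Q$ values of $e$ and collects the valid openings. If they contain a claw, it stops and outputs a fixed string. Otherwise all valid openings have the same $b$, and we set $b=0$ if there are none. The simulator sends $e=v_i-b$, where $v_i$ is the challenge recorded in the row. If $V^*$ opens validly, the simulator sends $a_i$, and otherwise the simulated prover halts. After round $r$ it sends $\rho$.

Suppose the row were drawn from the second law above. Then $v_i$, and hence $e$, would be uniform given the past, and the output would be distributed as the real view until a claw appears. Without its helper query the simulator is a PPT oracle machine, so claws have negligible probability by (e). Conditioning on a good $x$ at most doubles this probability, and exchanging the two laws costs $O(r^2\eta)$. This proves part 1.

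Omitting the helper query changes the output only when $x$ is not good. This proves part 2. ∎

## B Proofs of the Upper Bounds

### B.1 The joint distribution

For $c\in\mathbb Z^{R+1}$, define
$$\Gamma(c)=\mathbb E\log\sum_{i=0}^R2^{-c_i}S(\tau_i),$$
where $\tau_0$ is empty and $S(\tau_0)=1$.

**Lemma B.1.** Fix $R$ and let $\eta=2^{-b}\le1/4$. An entropy formula within $6\eta$ of $\Gamma(c)$ can be computed in time $\mathrm{poly}(|C|,\|c\|_\infty,1/\eta)$.

*Proof.* Adding an integer $k$ to all $c_i$ subtracts $k$ from $\Gamma$, so assume $c_i\ge0$. Let $\mathcal B_i=\{0,1\}^{c_i+(R-i)b}$. For $0\le i<R$, let $h_i$ be a uniform affine map over $\mathbb F_2$ sending pairs $(\tau_{i+1},z_{i+1})$, with $z_{i+1}\in\mathcal B_{i+1}$, into $\mathcal B_i$. These maps are independent, and their joint description $h$ consists of $d$ uniform bits.

The sampler $Y_j$ draws $h$, a transcript $\tau\sim S$ and a uniform $z_j\in\mathcal B_j$. It computes $z_i=h_i(\tau_{i+1},z_{i+1})$ for $i=j-1,\dots,0$ and outputs $(h,z_0)$. Let $Y$ be the mixture of the $Y_j$ with weights $\eta_j=\eta^j$ for $j\ge1$ and $\eta_0=1-\sum_{j\ge1}\eta^j\ge1-2\eta$.

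For fixed $h$, let $D_i(\tau_i,z_i)$ be the probability that $Y$ passes through the state $(\tau_i,z_i)$. It equals $\eta_iS(\tau_i)/|\mathcal B_i|$ plus the masses $D_{i+1}$ of the states that extend $\tau_i$ and hash to $z_i$. Along the states visited by a run of $Y_R$, this gives
$$D_0(\tau_0,z_0)=\sum_{i=0}^R\frac{\eta_iS(\tau_i)}{|\mathcal B_i|}+\sum_{i=0}^{R-1}O_i.$$
Here $O_i\ge0$ is the mass of the *other* level-$(i+1)$ states that extend $\tau_i$ and collide under $h_i$ with the visited one.

The states extending $\tau_i$ have total mass $S(\tau_i)\sum_{j>i}\eta_j\le2\eta^{i+1}S(\tau_i)$. Their masses and the visited level-$(i+1)$ state are independent of $h_i$. Therefore
$$\mathbb E[O_i\mid\tau]\le2\eta\cdot\frac{\eta^iS(\tau_i)}{|\mathcal B_i|}.$$
Put $A(\tau)=\sum_i\eta^iS(\tau_i)/|\mathcal B_i|=\eta^R\sum_i2^{-c_i}S(\tau_i)$. We have $D_0\ge(1-2\eta)A$ always, and $\mathbb E[D_0\mid\tau]\le(1+2\eta)A$. By Jensen's inequality, the cross entropy
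$$\mathrm{CE}=\mathbb E_{y\sim Y_R}\log\frac1{Y(y)}=d-\mathbb E\log D_0$$
is within $4\eta$ of $d+Rb-\Gamma(c)$.

Let $\theta=\eta^{R+1}$, and let $Y'$ be the mixture $(1-\theta)Y+\theta Y_R$. Then
$$H(Y')=(1-\theta)H(Y)+\theta\,\mathrm{CE}-\mathrm{KL}(Y'\|Y).$$
Since $Y_R\le\eta^{-R}Y$ pointwise,
$$0\le\mathrm{KL}(Y'\|Y)\le\theta^2\chi^2(Y_R\|Y)/\ln2\le2\theta\eta.$$
Hence $d+Rb-\theta^{-1}H(Y')+(\theta^{-1}-1)H(Y)$ is within $6\eta$ of $\Gamma(c)$. All mixture weights are dyadic, so both samplers are exact. ∎

**Proof of Proposition 2.2.** We use the standard identity $\Pr[E_i>t_iE_0\text{ for all }i\ge1]=1/(1+\sum_it_i)$ for $t_i\ge0$. For $z\in\mathbb Z^R$, it gives
$$\Pr[W_i>z_i\text{ for all }i]=\mathbb E\int_0^1\frac{2^\xi\,d\xi}{2^\xi+\sum_{i\ge1}2^{z_i}S(\tau_i)}=\Gamma(-1,-z)-\Gamma(0,-z).$$
By inclusion–exclusion, $\Pr[W=z]$ is a signed sum of $2^R$ such probabilities. Apply Lemma B.1 to each value of $\Gamma$, with $6\eta\le\epsilon/2^{R+1}$. ∎

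### B.2 The distribution of change decides the instance

Pad the messages to fixed lengths. Write a view as $(w_1,\dots,w_{R-1})$: the messages in order, followed by the verifier's $\ell$ coins, which count as a last verifier block. A view is *accepting* if the verifier's messages agree with these coins and the verifier accepts.

Clock the simulator so that it uses at most $m$ coins on every input of length $n$. Replace malformed outputs by a fixed string of the right format, which cannot decrease the overlap. Append a block $w_R$ of $m+n$ fresh uniform bits if the view is accepting, and of zeros otherwise.

Let $\mathcal V$ consist of the verifier's positions and $R$, and put $\Delta_0=\ell+m+n$. Let $\sigma$ be the soundness error. Let $\gamma$ be a lower bound on the overlap such that $1/\gamma$ is an integer power of $n$.

**Lemma B.2.** On yes-instances,
$$\Pr[\Delta(U)\ge\Delta_0-\log(2/\gamma)]\ge\gamma/2.$$
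On no-instances, for every $t<n$,
$$\Pr[\Delta(U)\ge\Delta_0-t]\le2^t\sigma.$$

*Proof.* For a view $\tau$ in the simulator's support, factor $S(\tau)=S_P(\tau)S_V(\tau)$ into the conditional probabilities of the prover's blocks and of the verifier's blocks. Put $\Lambda=2^\ell S_V(\tau)$. On accepting views $\Delta=\Delta_0-\log\Lambda$. On other views $\Delta\le U_{R-1}\le m$.

On a yes-instance, an accepting view has real probability $2^{-\ell}P(\tau)$, where $P(\tau)$ is the product of the honest prover's conditional probabilities. Running this prover against the simulator's conditional laws for the verifier shows that $\sum_\tau P(\tau)S_V(\tau)\le1$. Hence, over the accepting views in the support of $S$,
$$\sum_\tau\mathrm{View}(\tau)\Lambda(\tau)\le1.$$
The views with $\Lambda>2/\gamma$ therefore contribute at most $\gamma/2$ to the overlap. The remaining accepting views have $S$-mass at least $\gamma/2$.

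On a no-instance, consider the prover who uses the simulator's conditional laws. This is a legal strategy because the coins come last. Soundness gives $\sum_{\tau\text{ accepting}}2^{-\ell}S_P(\tau)\le\sigma$. Since $S=\Lambda\,2^{-\ell}S_P$, the accepting views with $\Lambda\le2^t$ have $S$-mass at most $2^t\sigma$. Non-accepting views have $\Delta\le m<\Delta_0-t$. ∎

**Proof of Theorem 2.3.** Take $n$ large and put $t=\lceil\log(16R/\gamma)\rceil$. We have $\Pr[|\log(E_i/E_0)|>t]\le2^{1-t}$. So by (1), with probability at least $1-\gamma/8$, all coordinates satisfy $|W_i-U_i|\le t+2$.

On this event $W$ lies in the box $\mathcal Z=[-n,2m+2n]^R\cap\mathbb Z^R$. Also $|\Delta(W)-\Delta(U)|\le R(t+2)$, because the linear form $\Delta$ has coefficients in $\{0,\pm1\}$. Define
$$\mu=\Pr\big[W\in\mathcal Z,\ \Delta(W)\ge\Delta_0-\log(2/\gamma)-R(t+2)\big].$$
By Lemma B.2, $\mu\ge3\gamma/8$ on yes-instances. On no-instances,
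$$\mu\le\frac\gamma8+\frac2\gamma\,2^{2R(t+2)}\sigma\le\frac\gamma4,$$
since $R$ is constant and $\sigma$ is negligible.

The box has polynomially many points. Summing Proposition 2.2 over the relevant ones gives, in polynomial time, an entropy formula $\hat\mu$ with $|\hat\mu-\mu|\le\gamma/32$. The entropy formula $32\hat\mu/\gamma-10$ is at least $1$ on yes-instances and at most $-1$ on no-instances.

Let $X$ consist of $\kappa_j$ independent copies of each sampler with a positive coefficient $\kappa_j$ in this formula. Form $Y$ in the same way from the negative coefficients, and represent the constant term by uniform bits on the appropriate side. The formula then equals $H(X)-H(Y)$, and Fact 2 places the problem in SZK. ∎

**Proof of Corollary 2.4.** Answer the $k$ helper queries with random bits. The resulting distribution is pointwise at least $2^{-k-1}$ times the original simulator's distribution conditioned on not being $\bot$. Its overlap is therefore at least $2^{-k-1}(1-\mathrm{negl}(n))$, which is inverse polynomial for $k=O(\log n)$. Likewise, a simulator with error $1-\gamma$ has overlap at least $\gamma-\mathrm{negl}(n)$. Theorem 2.3 applies in both cases. Conversely, every problem in SZK has a two-message honest-verifier statistical zero-knowledge proof with negligible errors [SV03]. ∎
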